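# Learning Overlapping CNN Filters from the Boundary of the Image

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first layer of a convolutional neural network (CNN) can be treated as an index model whose unknown link function collects all later layers. Yang, Shi, Cao and Feng (2026) estimated non-overlapping filters in this model by Stein's identity. We ask how many overlapping filters can be learned, and from which part of the image. Suppose the image has $D$ axes with $L$ filter positions along each, and let $s$ be the product of the strides and the number of input channels. We show that the span of $R$ generic filters is identifiable on large images if and only if $R\le s+D-1$. For links with a randomly perturbed mean gradient, the minimax error from $n$ samples has order $\min\{1,\,L^{q/2}(n^{-1/2}+L^{D/2}/n)\}$, where $q=(R-s+1)_+$. The upper bound uses a vector response when $q=D$. Thus every filter from the $s$-th onward costs a factor $\sqrt L$. The rate is attained by a Stein-type estimator that reads the data near the $(D-q)$-dimensional faces of the image.

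## 1. Introduction

Convolutional filters are the first features that a CNN computes. In applications such as medical imaging they are of interest in their own right, and it is attractive to estimate them without specifying the rest of the network. Yang et al. (2026) do this for non-overlapping convolutions. They absorb the activation and the later layers into an unknown link, and recover the span of the filters from a singular value decomposition of a first-order Stein moment.

Most convolutions used in practice overlap. Yang et al. suggest treating this case through the score of the matrix of overlapping patches. That matrix repeats pixels, so it has no density. A deeper difficulty is that overlapping feature maps can retain almost the whole image. An unknown link can then undo one set of filters and apply another. The filters can be recognized only through the images that they send to zero.

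This paper determines how much information those images carry. The answer is governed by $q=(R-s+1)_+$. Our contributions are the following.

- We find the exact identifiability threshold $R\le s+D-1$, for all strides, channel numbers and image dimensions (Theorem 3.1).
- We show that the efficient information about the filters is proportional to $L^{D-q}$, the size of a $(D-q)$-dimensional face of the image (Theorem 3.2).
- We construct a Stein-type estimator and bound its error under a second moment condition (Theorem 3.3).
- We prove a lower bound that matches in both $n$ and $L$, with no logarithmic gap (Theorem 3.4 and Corollary 3.5).

For planar images there are four regimes.

| Filters | Part of the image used | Minimax error (capped at 1) | Consistency requires |
|---|---|---|---|
| $R<s$ | all of it | $n^{-1/2}+L/n$ | $n\gg L$ |
| $R=s$ | edges | $(L/n)^{1/2}+L^{3/2}/n$ | $n\gg L^{3/2}$ |
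| $R=s+1$ | corners | $Ln^{-1/2}$ | $n\gg L^2$ |
| $R\ge s+2$ | none | not identifiable | impossible |

In particular, with stride one on a large grayscale image, two generic filters are identifiable and three are not, however large the filters are.

### 1.1 Related works

Score-based estimation of index models goes back to Stoker (1986), and efficiency bounds for such models were studied by Newey and Stoker (1993). Two-term rates of the form seen here at $q=0$ are known for unstructured subspaces, in matrix denoising (Cai and Zhang, 2018) and in multitask index models (Cai, Chakraborty and Kpotufe, 2026). Goel, Klivans and Meka (2018) learn an overlapping filter when the rest of the network is known. The factor $L^{q/2}$ does not arise in these settings.

The closest work is in signal processing. Law, Fossum and Do (2009) proved that a generic $R\times s$ polynomial matrix in $D$ variables has a polynomial left inverse exactly when $R-s\ge D$. The negative half of Theorem 3.1 is a finite-image version of their theorem. Their result does not say whether the kernel of a non-invertible system determines its filters. Yuan and Zuo (2026) show that a space of one-dimensional filters is determined by its space of convolution operators. An unknown link reveals at most the common kernel of those operators.

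Recovering filters from a Stein moment is a blind identification problem with $R$ inputs and $s$ outputs. Subspace methods treat $R<s$ (Abed-Meraim, Loubaton and Moulines, 1997; Giannakis and Heath, 2000). For $R=s=1$, Lane and Bates (1987) identify a blur from the complex zeros of the blurred image. We borrow that idea, together with the device of fixing some variables at roots of unity (Liang and Pillai, 1997). To our knowledge, the positive half of the threshold in the general case $R\ge s$, the information bound and the minimax rates for $q\ge1$ are new.

Section 2 describes the model and the estimator, Section 3 states the guarantees, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

*Notations.* $\mathrm{Gr}$ is the manifold of $R$-dimensional subspaces of $\mathbb R^d$, where $1\le R<d$, with its uniform measure. A space $U\in\mathrm{Gr}$ is represented by an orthonormal basis $\Theta$, and $P_U$ is its projector. We use $\mathrm{dist}(U,U')=\|(I-P_{U'})\Theta\|_F$, which is within a factor $\sqrt2$ of the distance of Yang et al. Derivatives $\partial^\alpha$ on $\mathrm{Gr}$ are taken in a fixed finite atlas of relatively compact coordinate balls. The filter size, strides, channels, $D$, $R$ and the response dimension $m$ are fixed. Positive constants $c,C,L_0$ may depend on these, but never on $n$ or $L$.

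## 2. Overlapping CNN, waves, and their connections

### 2.1 Overlapping CNN as an index model

Consider an unpadded convolution with $c_{\rm in}$ input channels, filter size $d_1\times\dots\times d_D$ and strides $1\le s_i<d_i$. The $i$-th side of the image has length $s_i(L-1)+d_i$, and $N$ is the total number of entries of the image. Put

$$d=c_{\rm in}\prod_i d_i,\quad s=c_{\rm in}\prod_i s_i,\quad p=L^D,\quad q=(R-s+1)_+,\quad k=D-q .$$

A *phase* $\phi$ consists of a channel and residues $0\le\phi_i<s_i$. We number the phases $1,\dots,s$ so that phase 1 has zero residues. The entry in the channel of $\phi$ with coordinates $\phi_i+s_it_i$ is labelled $(\phi,t)$. With $e_{\phi,i}=\lfloor(d_i-1-\phi_i)/s_i\rfloor$, a filter has entries $0\le t_i\le e_{\phi,i}$, and an image has entries $0\le t_i\le L-1+e_{\phi,i}$. Convolution with $b\in\mathbb R^d$ is

$$(T_bx)_\tau=\sum_{\phi,t}b_{\phi,t}\,x_{\phi,t+\tau},\qquad \tau\in\{0,\dots,L-1\}^D .$$

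For any $\Theta=(b_1,\dots,b_R)\in\mathbb R^{d\times R}$, let $T_\Theta\in\mathbb R^{pR\times N}$ stack the matrices $T_{b_r}$. Then

$$\|T_\Theta\|_{op}\le\sqrt d\,\|\Theta\|_F,\qquad \|T_\Theta\|_F=\sqrt p\,\|\Theta\|_F. \tag{1}$$

We observe $n$ i.i.d. copies of $(X,Y)\in\mathbb R^N\times\mathbb R^m$ with

$$\mathbb E(Y\mid X)=f(T_\Theta X),$$

where $f$ is unknown. The target is the column space $U$ of $\Theta$.

Let $\kappa_L=\min_\Theta\dim\ker T_\Theta$. For $U\in\mathrm{Gr}$, let $g_L(U)$ be the $(N-\kappa_L)$-th largest singular value of $T_\Theta$. Thus $g_L(U)>0$ exactly when the kernel has dimension $\kappa_L$. Call $U$ *stable* if $\inf_Lg_L(U)>0$.

**Lemma 2.1.**

(a) *If $q\le D$, then $\kappa_L\le CL^k$. If $q>D$, then $\kappa_L=0$ for all large $L$.*

(b) *Almost every $U$ has $g_L(U)>0$ for all $L$. The stable spaces form a nonempty open set.*

For example, when $R=s=1$, a filter is stable if one coefficient exceeds the sum of the absolute values of the others.

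### 2.2 Waves that the filters cannot see

Assume $q\le D$ for the rest of this section. A *wave* is a pair $w=(z,v)\in(\mathbb C^*)^D\times(\mathbb C^*)^s$ with $v_1=1$. It defines the complex image $x_{\phi,t}=v_\phi z^t$, where $z^t=\prod_i z_i^{t_i}$. Its *patch* $\pi(w)\in\mathbb C^d$ is the restriction of this image to the entries of a filter. Then

$$(T_bx)_\tau=z^\tau\, b^\top\pi(w). \tag{2}$$

A wave has $s+D-1$ complex parameters, and each filter that annihilates it removes one. When $q\ge1$, exactly $k$ parameters remain. We use them to place $z_1,\dots,z_k$ on the unit circle. The other $q$ coordinates of $z$ typically fall off the circle, so the wave decays exponentially away from a $k$-dimensional face of the image.

**Definition 2.2.** A wave $w$ is *admissible* for $U$ if

1. $\Theta^\top\pi(w)=0$;
2. $|z_i|=1$ for $i\le k$, and $|z_i|\ne1$ for $i>k$;
3. the Jacobian of $\Theta^\top\pi(w)$ with respect to $(z_{k+1},\dots,z_D,v_2,\dots,v_s)$ has rank $R$.

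The space $U$ is *regular* if the patches of its admissible waves span $\{y\in\mathbb C^d:\Theta^\top y=0\}$.

**Lemma 2.3.** *The regular spaces form an open set of full measure.*

### 2.3 Filter estimation via Stein's method and waves

Let $S=-\nabla\log P$ be the score of the density $P$ of the image itself, which we take as known. Under the usual conditions for integration by parts, Stein's identity gives

$$A:=\mathbb E[S(X)Y^\top]=T_\Theta^\top\Gamma,\qquad \Gamma:=\mathbb E[\nabla f(T_\Theta X)]\in\mathbb R^{pR\times m}. \tag{3}$$

By (2), every admissible wave of the true space annihilates $A$. We test a candidate space by checking this for a collection of its waves. The next lemma provides such a collection as the rows of a matrix.

**Lemma 2.4.** *Let $\mathcal K$ be a compact set of regular spaces. For $L\ge L_0$ there are a smooth map $V:\mathrm{Gr}\to\mathbb C^{JL^k\times N}$ and weights $0<\omega_j\le C$ with $\sum_{j=1}^N\omega_j\le CL^k$, such that*

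(a) *$V(U)T_b^\top=0$ for all $U\in\mathrm{Gr}$ and $b\in U$;*

(b) *$\|\partial^\alpha V(U)y\|_2^2\le C_\alpha\sum_j\omega_j|y_j|^2$ for all $U$, $\alpha$ and $y\in\mathbb C^N$;*

(c) *$\|V(U)T_b^\top\|_F^2\ge cL^k\|b\|_2^2$ for all $U\in\mathcal K$ and $b\perp U$.*

*The constants, including $J$, depend on $\mathcal K$ but not on $L$.*

The weights decay exponentially with the distance from the $k$-dimensional faces. Split the sample into two halves of size $\lfloor n/2\rfloor$, and let $\hat A_1,\hat A_2$ be the averages of $S(X_i)Y_i^\top$ over them. Our estimator is

$$\hat U\in\arg\min_{U'\in\mathcal K}\ \mathrm{Re}\,\big\langle V(U')\hat A_1,\ V(U')\hat A_2\big\rangle. \tag{4}$$

Sample splitting makes the criterion unbiased for $\|V(U')A\|_F^2$. The link is never estimated.

## 3. Theoretical guarantees for filter estimation

### 3.1 Identifiability and efficient information

Call $f$ *nondegenerate* if it is continuous and its restriction to the range of $T_\Theta$ is not invariant under translation along any line.

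**Theorem 3.1.** *Suppose that $X$ has a positive density.*

(a) *Let $R\le s+D-1$. For almost every $U$, the following holds for every $L$ and every nondegenerate $f$. If $f(T_\Theta X)=f'(T_{\Theta'}X)$ almost surely for some $U'\in\mathrm{Gr}$ and some measurable $f'$, then $U'=U$.*

(b) *Let $R\ge s+D$ and $L\ge L_0$. For almost every $U'$, every function of $X$ can be written as $f'(T_{\Theta'}X)$.*

The competitor $U'$ in (a) is arbitrary and need not be generic. In (b), any data distribution is compatible with almost every filter space.

Next we measure the strength of identification. Let $X\sim N(\mu,\Sigma)$ with $M^{-1}I\preceq\Sigma\preceq MI$, and let $Y=f(T_\Theta X)+\varepsilon$ be scalar with independent $N(0,1)$ noise. Suppose that $f$ has a bounded continuous gradient, and put

$$G=\mathbb E\big[\nabla f(T_\Theta X)\nabla f(T_\Theta X)^\top\big].$$

A direction of change of $U$ is a matrix $H\in\mathbb R^{d\times R}$ with $\Theta^\top H=0$. The *efficient information* $\mathcal I(H)$ is the infimum, over $h\in C_c^\infty(\mathbb R^{pR})$, of the Fisher information at $t=0$ in the model $Y=(f+th)(T_{\Theta+tH}X)+\varepsilon$.

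**Theorem 3.2.** *Let $q\le D$. For almost every $U$ there are $c,C,L_0$, depending on $U$ and $M$, such that for all $L\ge L_0$, $f$ and $H$,*

$$c\,\lambda_{\min}(G)\,L^{D-q}\|H\|_F^2\ \le\ \mathcal I(H)\ \le\ C\,\lambda_{\max}(G)\,L^{D-q}\|H\|_F^2 .$$

*For a random link, the same bounds hold with $G$ and $\mathcal I$ replaced by their averages.*

For example, take $X\sim N(0,I)$ and $f(z)=\sum_j\beta_j\tanh z_j$ with independent $\beta_j\sim N(0,1/p)$. The average of $G$ is a constant multiple of $I/p$, so the average efficient information has order $L^{-q}$. With the link known, the average information has order one. For $R\ge s$, the cost of not knowing the link therefore grows with the image and persists as $n\to\infty$.

### 3.2 Convergence rate of the estimator

For finite samples we allow the link to be random. It is drawn once, independently of the inputs, from a law unknown to the statistician. The expectations in (3) are then conditional on $f$.

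**Assumption 1.** Identity (3) holds, and $\mu_f:=\big\|\mathbb E[\|Y\|_2^2\,S(X)S(X)^\top\mid f]\big\|_{op}$ satisfies $\mathbb E\mu_f\le M$.

This is a second moment condition on $S(X)Y^\top$, so it allows non-Gaussian inputs and heavy tails.

**Assumption 2.** Every entry of $\Gamma$ has second moment at most $M/p$. Moreover, $\Gamma=\Gamma_0+W$, where $W$ is independent of $\Gamma_0$ and has i.i.d. $N(0,1/(Mp))$ entries.

This replaces the condition of Yang et al. that every feature has a mean derivative of order one. We scale the derivatives by $p^{-1/2}$ so that the response stays of order one as the image grows. A condition on size alone would not suffice. For $R=s=1$ and a linear link, $A$ is the polynomial product $b\,\Gamma$, so $b$ cannot be distinguished from a factor of $\Gamma$ of the same size.

For standard Gaussian inputs and noise, both assumptions hold for $f(z)=\sum_j\beta_j\sigma(z_j)$, with $\beta_j$ as above and any Lipschitz $\sigma$ with $\mathbb E\sigma'(N(0,1))\ne0$. Up to scaling, this includes links (I) and (II) in the simulations of Yang et al. Define

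$$r_{n,L}=L^{q/2}\Big(\frac1{\sqrt n}+\frac{\sqrt p}{n}\Big).$$

**Theorem 3.3.** *Let $q\le D$, and if $q=D$ suppose that $m\ge2R(d-R)$. Let $\mathcal K$ be a compact set of regular spaces and let $\delta>0$. There are $C,L_0$, depending on $\mathcal K$, $M$ and $\delta$, such that for all $L\ge L_0$, $n\ge2$ and $U\in\mathcal K$, Assumptions 1 and 2 imply*

$$\mathbb P\big(\mathrm{dist}(\hat U,U)\le C\,r_{n,L}\big)\ge1-\delta .$$

A scalar response suffices whenever $q<D$. When $q=D$, the kernel has bounded dimension, so each coordinate of $Y$ supplies only a bounded number of equations.

### 3.3 Minimax lower bound

**Theorem 3.4.** *Let $q\le D$, $X\sim N(0,I)$ and $M\ge m(3R+1)$. There is $c>0$ such that for all $n$, $L$, $U_0\in\mathrm{Gr}$ and $\eta\in(0,1]$,*

$$\inf_{\tilde U}\ \sup\ \mathbb P\Big(\mathrm{dist}(\tilde U,U)\ge c\min\{r_{n,L},\,\eta,\,g_L(U_0)\}\Big)\ge\frac14 .$$

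*The infimum is over all estimators. The supremum is over models satisfying Assumptions 1 and 2 with $\mathrm{dist}(U,U_0)\le\eta$. If $q=0$, the term $g_L(U_0)$ may be omitted.*

By Lemma 2.1(b), the rate $r_{n,L}$ cannot be improved near almost any $U_0$ once $n$ is large enough. Near a stable $U_0$, the bound is sharp for all $n$. Let $\mathfrak M_{n,L}(\mathcal K)$ be the infimum of the errors that an estimator can guarantee with probability $0.9$, uniformly over $U\in\mathcal K$ and Assumptions 1 and 2. The two theorems give the following.

**Corollary 3.5.** *Under the conditions of Theorems 3.3 and 3.4, suppose that the interior of $\mathcal K$ contains a stable space. Then for $L\ge L_0$ and $n\ge2$,*

$$\mathfrak M_{n,L}(\mathcal K)\asymp\min\{1,r_{n,L}\}.$$

*In particular, the minimax error tends to zero if and only if $n/L^{(D+q)/2}\to\infty$.*

By Lemmas 2.1 and 2.3, such sets $\mathcal K$ exist with measure arbitrarily close to one.

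## 4. Discussions

For $R\ge s$, generic identifiability is entirely a boundary effect. Suppose that an image with sides $s_iL$ is padded, circularly or by zeros, to give $L$ outputs per axis. Then $s$ suitable single-pixel filters merely permute the image. Almost every bank of $R\ge s$ filters is therefore injective, and the conclusion of Theorem 3.1(b) applies.

The thresholds are small enough to matter. Yang et al. use up to three $4\times4$ filters on single-channel MRI slices. With stride two, this configuration has $q=0$. With stride one, three generic filters are not identifiable on large slices, although three generic filters on three-dimensional volumes are. Beyond the threshold, interpreting the filters requires assumptions on the activation or the later layers.

Several questions remain open. We have not tracked the dependence on the filter size, and (4) is a nonconvex problem in dimension $R(d-R)$. For $q=D$ and a scalar response, we have identifiability, the information bound and the lower bound, but no finite-sample upper bound. Finally, near a space that is not stable, our bounds match only when $r_{n,L}\lesssim g_L(U_0)$ or $q=0$.

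# Supplementary Material

## S1. Proofs

A property holds for *general* $\Theta\in\mathbb C^{d\times R}$ if it holds outside a proper algebraic subset. It then holds for almost every real $\Theta$.

### S1.1 Proof of Lemma 2.1

Identify a filter with the $s$-tuple of polynomials $\sum_tb_{\phi,t}z^t$, and an image likewise. Identify $y\in\mathbb R^{pR}$ with $R$ polynomials $y_r$ of degree less than $L$ in each variable. Then $T_\Theta^\top y=\sum_ry_rb_r$.

**(a)** For $q=0$ we have $\kappa_L\le N\le CL^D$. Let $q\ge1$. On $(\mathbb P^1)^D$, filters are the global sections of the rank $s$ bundle

$$\mathcal E=\bigoplus_\phi\mathcal O(e_{\phi,1},\dots,e_{\phi,D}).$$

Thus $\Theta$ is a map $\mathcal O^R\to\mathcal E$. Call its cokernel $\mathcal Q$. The matrix $T_\Theta^\top$ is the induced map on sections after twisting by $\mathcal O(L-1,\dots,L-1)$.

Since all $e_{\phi,i}\ge0$, evaluation of $\Theta$ at any point is a linear surjection onto the $s\times R$ matrices. Those of rank less than $s$ have codimension $R-s+1=q$. The pairs (point, $\Theta$) with deficient rank therefore form a variety of dimension $D+dR-q$. For general $\Theta$, which we take real, the support of $\mathcal Q$ has dimension at most $D-q$, and it is empty if $q>D$.

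We use two standard facts about a coherent sheaf on a projective variety (Hartshorne, 1977, Theorems III.5.2 and I.7.5). Its high ample twists have no higher cohomology. The dimensions of their spaces of sections are given by a polynomial whose degree is the dimension of the support. Applying the first fact to the kernel and image of $\Theta$ gives

$$\operatorname{coker}T_\Theta^\top=H^0\big(\mathcal Q(L-1,\dots,L-1)\big)\quad\text{for large }L.$$

The second fact now gives (a).

**(b)** For each $L$, some minor of $T_\Theta$ of order $N-\kappa_L$ is a nonzero polynomial in $\Theta$. This proves the first claim. By (1) and Weyl's inequality, $|g_L(U)-g_L(U')|\le\sqrt d\,\|\Theta-\Theta'\|_F$ for all $L$, so stability is an open condition.

We construct a stable space by a Gröbner degeneration (Eisenbud, 1995, Chapter 15). Fix a real $\Theta$ with $\dim\ker T_\Theta=\kappa_L$ for every $L$. The case $L=1$ shows that it has rank $R$. Consider the free module over $\mathbb R[z_1,z_1',\dots,z_D,z_D']$ with basis $(\epsilon_\phi)$. Give $z_i$ and $z_i'$ the $i$-th unit multidegree, and give $\epsilon_\phi$ the multidegree $-e_\phi$. The image entries correspond to the monomials

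$$\epsilon_\phi\prod_iz_i^{t_i}(z_i')^{L-1+e_{\phi,i}-t_i},$$

which are all the monomials of multidegree $(L-1,\dots,L-1)$. The range of $T_\Theta^\top$ is the piece of that degree of the submodule $\mathcal M$ generated by $b_1,\dots,b_R$.

Let $\gamma_1,\dots,\gamma_a$ be a monic multihomogeneous Gröbner basis of $\mathcal M$ for a lexicographic order. Give the basis vectors and variables weights that decrease fast enough along this order. Then each leading monomial $\mathrm{in}(\gamma_j)$ is strictly heavier than the other monomials of $\gamma_j$.

Now multiply every monomial by $\rho^{-\text{weight}}$. This takes $\Theta$ to a rank $R$ bank $\Theta^\rho=(b_r^\rho)$, and takes $\mathcal M$ to the module generated by that bank. The new module contains elements $\mathrm{in}(\gamma_j)+r_j$ with $\|r_j\|_1\to0$ as $\rho\to0$, where norms refer to coefficients. Fix $\rho$ with $\sum_j\|r_j\|_1\le1/2$, and write

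$$\mathrm{in}(\gamma_j)+r_j=\sum_lh_{jl}b_l^\rho$$

with multihomogeneous $h_{jl}$. None of these choices depends on $L$.

By Macaulay's theorem (Eisenbud, 1995, Theorem 15.3), the monomials divisible by no $\mathrm{in}(\gamma_j)$ form a basis of the quotient by $\mathcal M$. Hence exactly $N-\kappa_L$ image monomials are divisible by some $\mathrm{in}(\gamma_j)$. Assign each of them to one such $j$. Every $x$ in their span then has the form $\sum_jx_j\,\mathrm{in}(\gamma_j)$, where $x_j$ is linear in $x$ and $\|x_j\|_2\le\|x\|_2$.

Put $y_l=\sum_jx_jh_{jl}$. Young's inequality gives $\|y\|_2\le C\|x\|_2$ and

$$\|T_{\Theta^\rho}^\top y\|_2=\Big\|x+\sum_jx_jr_j\Big\|_2\ge\tfrac12\|x\|_2 .$$

So $T_{\Theta^\rho}^\top$ is bounded below by $1/(2C)$ on a subspace of dimension $N-\kappa_L$, for every $L$. Orthonormalizing $\Theta^\rho$ changes the singular values by a bounded factor. Its column space is therefore stable. ∎

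### S1.2 Proof of Lemma 2.3

Let $\nu=s+D-1\ge R$. The coordinates of $\pi(w)$ are distinct monomials. Because $d_i>s_i$, they include $1,z_1,\dots,z_D,v_2,\dots,v_s$. Hence $\pi$ embeds the set of waves in $\mathbb P^{d-1}$. The closure $\mathcal W$ of its image is irreducible, has dimension $\nu$, and lies in no hyperplane.

*Step 1: spanning.* If an irreducible variety of positive dimension spans its projective space, then a general hyperplane section spans the hyperplane. The section is irreducible if the variety has dimension at least two (Harris, 1992, Proposition 18.10). Apply this $R$ times. For general $\Theta$, the set

$$\mathcal Z=\mathcal W\cap\{\Theta^\top y=0\}$$

spans $\{\Theta^\top y=0\}$. Every component of $\mathcal Z$ has dimension at least $\nu-R$.

*Step 2: the rank condition.* The pairs $(y,\Theta)$ with $y\in\mathcal W$ and $\Theta^\top y=0$ form a vector bundle over $\mathcal W$. It is irreducible of dimension $\nu+dR-R$. The pairs in which $y$ is a patch satisfying condition 3 form a Zariski open subset. This subset is nonempty: $\pi(w)$ and its partial derivatives are linearly independent, so $\Theta^\top$ can be prescribed freely on them, and condition 3 involves $q+s-1\ge R$ variables.

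The complement has smaller dimension, so its fibre over a general $\Theta$ is empty or has dimension less than $\nu-R$. Thus the set $\mathcal Z^\circ$ of waves satisfying conditions 1 and 3 is dense in $\mathcal Z$, and its patches still span.

*Step 3: decay in the last $q$ directions.* Suppose $q\ge1$, so that $R=q+s-1$. Fix $i>k$ and a $k$-tuple $\zeta$ of roots of unity. The waves with $(z_1,\dots,z_k)=\zeta$ and $|z_i|=1$ form a semialgebraic set of real dimension $2R-1$. The real waves among them form a set of dimension at most $R-1$.

For a nonreal wave, $\mathrm{Re}\,\pi(w)$ and $\mathrm{Im}\,\pi(w)$ are linearly independent, since one coordinate of $\pi(w)$ equals 1. Condition 1 then imposes $2R$ independent linear constraints on a real $\Theta$. For a real wave it imposes $R$. So the real $\Theta$ annihilating any of these waves form a set of dimension at most $dR-1$. We discard these countably many null sets.

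*Step 4: conclusion.* Take a remaining general real $\Theta$, and any $h\in\mathbb C^d$ outside its complex column space. By Step 2, the set $\{w\in\mathcal Z^\circ:h^\top\pi(w)\ne0\}$ is nonempty. Its projection to $(z_1,\dots,z_k)$ has nonempty interior, by condition 3 and the implicit function theorem. It is constructible by Chevalley's theorem. It therefore contains a nonempty Zariski open set, and hence a tuple of roots of unity.

By Step 3, a wave of our set lying above that tuple is admissible. So no such $h$ annihilates all admissible patches, and $U$ is regular.

Finally, the implicit function theorem continues each admissible wave to all nearby $U$, with $z_1,\dots,z_k$ fixed. Linear independence of $d-R$ patches persists, so regularity is an open condition. ∎

### S1.3 Proof of Lemma 2.4

Let $\mathbb T$ be the unit circle. Fix $U_*\in\mathcal K$ and admissible waves $w_1,\dots,w_{d-R}$ with independent patches. The implicit function theorem extends $w_j$ to a smooth family $w_j(U,\zeta)$ on a connected neighbourhood $\mathcal N\times\mathcal O_j\subset\mathrm{Gr}\times\mathbb T^k$. Here $w_j(U,\zeta)$ is admissible for $U$ and has first $k$ coordinates $\zeta$. After shrinking the neighbourhoods, continuity gives

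$$\sum_j\big|b^\top\pi(w_j(U,\zeta^{(j)}))\big|^2\ge c\|b\|_2^2\quad\text{for all }U\in\mathcal N,\ b\perp U,\ \zeta^{(j)}\in\mathcal O_j. \tag{S1}$$

Choose smooth cutoffs $\chi_j$ with compact support in $\mathcal N\times\mathcal O_j$, equal to one on smaller neighbourhoods $\mathcal N'\times\mathcal O_j'$. Cover $\mathcal K$ by finitely many of the sets $\mathcal N'$. This produces finitely many pairs $(w,\chi)$, say $J$, independently of $L$.

For each pair, put $\ell_i=L-1$ if $|z_i|>1$ and $\ell_i=0$ otherwise. For each $k$-tuple $\zeta$ of $L$-th roots of unity, let $V(U)$ have the row

$$u_{\phi,t}=\chi(U,\zeta)\,L^{-k/2}\,v_\phi z^{t-\ell},\qquad (z,v)=w(U,\zeta),$$

taken to be zero off the support of $\chi$. Property (a) follows from (2).

For (b), write $t=(t',t'')$, where $t'$ holds the first $k$ coordinates. On the support of $\chi$, the moduli $|z_i|$ with $i>k$ are bounded away from $0$, $1$ and $\infty$. So there is $\rho<1$ such that

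$$\big|\partial^\alpha\big(\chi\, v_\phi\,(z'')^{t''-\ell''}\big)\big|\le C_\alpha\,\rho^{\|t''-\ell''\|_1}.$$

The factor $\zeta^{t'}$ does not depend on $U$. Put $\hat y_{\phi,t''}(\zeta)=L^{-k/2}\sum_{t'}\zeta^{t'}y_{\phi,t',t''}$. By the Cauchy–Schwarz inequality,

$$|\partial^\alpha u^\top y|^2\le C_\alpha\sum_{\phi,t''}\rho^{\|t''-\ell''\|_1}\,|\hat y_{\phi,t''}(\zeta)|^2 .$$

For large $L$, each $t_i$ meets every residue modulo $L$ at most twice. Parseval's identity then gives

$$\sum_\zeta|\hat y_{\phi,t''}(\zeta)|^2\le2^k\sum_{t'}|y_{\phi,t',t''}|^2.$$

Hence (b) holds with $\omega_{\phi,t}=\sum_{\ell''\in\{0,L-1\}^q}\rho^{\|t''-\ell''\|_1}$. These weights are at most $2^q$, and their sum is at most $CL^k$.

For (c), apply (2) at the $L^k$ positions with $\tau''=\ell''$ to get $\|T_bu\|_2^2\ge\chi^2|b^\top\pi(w)|^2$. Choose a set $\mathcal N'$ containing $U$. For large $L$, each corresponding $\mathcal O_j'$ contains at least $cL^k$ tuples of $L$-th roots of unity. Summing over these tuples and using (S1) proves (c). ∎

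We record two consequences of (b):

$$\|\partial^\alpha V\|_{op}\le C_\alpha,\qquad\|\partial^\alpha V\|_F^2\le C_\alpha L^k. \tag{S2}$$

### S1.4 Proof of Theorem 3.1

**(a)** By Lemmas 2.1 and 2.3, almost every $U$ is regular and has $\dim\ker T_\Theta=\kappa_L$ for all $L$. Let $y\in\ker T_{\Theta'}$ and $t\in\mathbb R$. Then $f(T_\Theta x+tT_\Theta y)=f(T_\Theta x)$ for almost all $x$, and by continuity for all $x$. Nondegeneracy gives $T_\Theta y=0$.

Thus $\ker T_{\Theta'}\subseteq\ker T_\Theta$, and the two kernels are equal because $\kappa_L$ is the minimal dimension. By (2), every column of $\Theta'$ annihilates all admissible patches of $U$. Regularity implies $U'\subseteq U$, so $U'=U$.

**(b)** By Lemma 2.1, $T_{\Theta'}$ is injective for almost every $U'$. Compose the given function with a left inverse. ∎

### S1.5 Proof of Theorem 3.2

Put $Z=T_\Theta X$. The submodel indexed by $h$ has Fisher information

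$$\mathbb E\big[(\nabla f(Z)^\top T_HX+h(Z))^2\big].$$

Since $C_c^\infty$ is dense in $L^2$ of the law of $Z$,

$$\mathcal I(H)=\mathbb E\,\mathrm{Var}\big(\nabla f(Z)^\top T_HX\mid Z\big)=\mathrm{tr}\big(G\,T_H\,\mathrm{Cov}(X\mid Z)\,T_H^\top\big).$$

Here $\mathrm{Cov}(X\mid Z)=K(K^\top\Sigma^{-1}K)^{-1}K^\top$, where $K$ is an orthonormal basis of $\ker T_\Theta$. This matrix lies between $M^{-1}Q$ and $MQ$, where $Q=KK^\top$. The formula is linear in $G$, so both assertions follow once we show $\|T_HQ\|_F^2\asymp L^k\|H\|_F^2$.

For almost every $U$, (1) and Lemma 2.1 give

$$\|T_HQ\|_F^2\le d\,\kappa_L\|H\|_F^2\le CL^k\|H\|_F^2.$$

For regular $U$, apply Lemma 2.4 with $\mathcal K=\{U\}$. Property (a) says that $V(U)=V(U)Q$. By (c) and (S2),

$$cL^k\|H\|_F^2\le\|V(U)QT_H^\top\|_F^2\le C\|T_HQ\|_F^2 .\qquad∎$$

### S1.6 Proof of Theorem 3.3

We first record a device for obtaining uniform bounds from second moments.

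**Lemma S1.** *Let $F$ be a random smooth map from $\mathrm{Gr}$ to a Euclidean space, and let $a=R(d-R)+2$. Then*

$$\mathbb E\big[\sup\|F\|^2+\mathrm{Lip}(F)^2\big]\le C\max_{|\alpha|\le a}\ \sup_{U'}\ \mathbb E\|\partial^\alpha F(U')\|^2,$$

*where $C$ does not depend on the dimension of the target.*

*Proof.* Apply the Sobolev embedding $H^a(\mathrm{Gr})\subset C^1(\mathrm{Gr})$ to each coordinate of $F$. Sum the squared inequalities and take expectations. ∎

Each entry of $T_H^\top\Gamma$ is a combination of at most $dR$ entries of $\Gamma$, with entries of $H$ as coefficients. So Assumption 2 and Lemma 2.4(b) give, for any $H\in\mathbb R^{d\times R}$,

$$\mathbb E\|\partial^\alpha V(U')\,T_H^\top\Gamma\|_F^2\le C_\alpha\frac{L^k}{p}\|H\|_F^2=C_\alpha L^{-q}\|H\|_F^2. \tag{S3}$$

*Step 1: the signal.* Let $\mathcal T$ be the set of pairs $(U',H)$ with $U'\in\mathcal K$, $P_{U'}H=0$ and $\|H\|_F=1$. It lies in a compact manifold of dimension $\nu_0=2R(d-R)-1$. Put

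$$\Phi(U',H)=L^{q/2}\,V(U')T_H^\top\Gamma .$$

This is linear in $H$. By (S3), Lemma S1 and Markov's inequality, there is a constant $\Lambda\ge1$ such that $\Phi$ is $\Lambda$-Lipschitz on $\mathcal T$ with probability at least $1-\delta/4$.

Fix a point of $\mathcal T$, and view $V(U')T_H^\top$ as a real linear map. Its rank is at most $2JL^k$, its operator norm is at most $C$, and its squared Frobenius norm is at least $cL^k$. Singular values below $c_1=\sqrt{c/(4J)}$ contribute at most $cL^k/2$ to the last quantity. Hence at least $j_L=\lceil c_2L^k\rceil$ singular values are at least $c_1$, for a constant $c_2>0$.

Project $\Gamma$ on $j_L$ corresponding right singular vectors and condition on $\Gamma_0$. This gives

$$\|\Phi\|_F^2\ge\frac{c_1^2}{ML^k}\|\gamma\|_2^2,$$

where $\gamma$ is Gaussian in $\mathbb R^{mj_L}$ with identity covariance and some mean. Bounding its density by its maximum gives $\mathbb P(\|\gamma\|_2\le u\sqrt{mj_L})\le(\sqrt e\,u)^{mj_L}$.

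We have $mj_L\ge\nu_0+1$. This holds for large $L$ if $k\ge1$, and by the hypothesis on $m$ if $k=0$. Therefore, for all small $t>0$,

$$\mathbb P(\|\Phi(U',H)\|_F\le2t)\le(Ct)^{\nu_0+1}.$$

Take a $(t/\Lambda)$-net of $\mathcal T$ with at most $C(\Lambda/t)^{\nu_0}$ points. The probability that $\|\Phi\|_F\le2t$ somewhere on the net is at most $C\Lambda^{\nu_0}t$. This is below $\delta/4$ for a small constant $t$. So $\inf_{\mathcal T}\|\Phi\|_F\ge t$ with probability at least $1-\delta/2$.

By (3) and Lemma 2.4(a), $V(U')A=V(U')T_H^\top\Gamma$ with $H=(I-P_{U'})\Theta$. On the event just described,

$$\|V(U')A\|_F^2\ge t^2L^{-q}\,\mathrm{dist}(U',U)^2\quad\text{for all }U'\in\mathcal K. \tag{S4}$$

*Step 2: the noise.* Let $\xi_j=\hat A_j-A$. The criterion in (4) equals $\|V(U')A\|_F^2+F(U')$, where

$$F=\mathrm{Re}\langle VA,V(\xi_1+\xi_2)\rangle+\mathrm{Re}\langle V\xi_1,V\xi_2\rangle .$$

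Given $f$, the matrices $\xi_1,\xi_2$ are independent and centred, and each averages at least $n/3$ terms. For fixed complex matrices $K,K'$ of the appropriate sizes, the definition of $\mu_f$ gives

$$\mathbb E[|\langle K,\xi_j\rangle|^2\mid f]\le\frac{3\mu_f}n\|K\|_F^2,\qquad \mathbb E[\|K'\xi_j\|_F^2\mid f]\le\frac{3\mu_f}n\|K'\|_F^2 .$$

A derivative of $F$ is a sum of real parts of terms $\langle V_1A,V_2\xi_j\rangle$ and $\langle V_1\xi_1,V_2\xi_2\rangle$, where $V_1,V_2$ are derivatives of $V$. Their conditional second moments are at most

$$\frac{3\mu_f}n\|V_2\|_{op}^2\|V_1A\|_F^2\qquad\text{and}\qquad\Big(\frac{3\mu_f}n\Big)^2\|V_2\|_{op}^2\|V_1\|_F^2 ,$$

respectively. The event $\{\mu_f\le4M/\delta\}$ has probability at least $1-\delta/4$. Apply Lemma S1 to $F$ times the indicator of this event, and use (S2), (S3) and Markov's inequality. With probability at least $1-\delta/2$,

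$$\mathrm{Lip}(F)\le C\Big(\frac{L^{-q/2}}{\sqrt n}+\frac{L^{k/2}}n\Big). \tag{S5}$$

*Step 3: conclusion.* Since $V(U)A=0$ and $\hat U$ minimizes the criterion,

$$\|V(\hat U)A\|_F^2\le F(U)-F(\hat U)\le\mathrm{Lip}(F)\,\mathrm{dist}(\hat U,U).$$

Combining this with (S4) and (S5), we obtain with probability at least $1-\delta$

$$\mathrm{dist}(\hat U,U)\le C\Big(\frac{L^{q/2}}{\sqrt n}+\frac{L^{q+k/2}}{n}\Big)=C\,r_{n,L}.\qquad∎$$

### S1.7 Proof of Theorem 3.4

Let $\epsilon=c_0\min\{r_{n,L},\eta,g_L(U_0)\}$ for a small constant $c_0$, omitting the last term if $q=0$. We may assume $\epsilon>0$. Rotate the first column of $\Theta_0$ through the angle $\epsilon$ towards a unit vector orthogonal to $U_0$. The resulting basis $\Theta_1$ satisfies $\|\Theta_1-\Theta_0\|_F\le\epsilon$, and its span $U_1$ satisfies $\mathrm{dist}(U_0,U_1)=\sin\epsilon\in[\epsilon/2,\eta]$.

*Step 1: absorbing the change into the link.* Put $B_j=T_{\Theta_j}^\top$ and $E=B_1-B_0$, so that $\|E\|_{op}\le\sqrt d\,\epsilon$.

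Suppose $q\ge1$. The pseudoinverse $B_0^+$ has norm $1/g_L(U_0)$, and the projector $Q=I-B_0B_0^+$ has rank $\kappa_L$. Thus $K=(I+B_0^+E)^{-1}$ exists and $\|K-I\|_{op}\le Cc_0$. From $B_1=B_0(I+B_0^+E)+QE$ we get $B_1K-B_0=QEK$. Lemma 2.1(a) then gives

$$\|B_1K-B_0\|_F\le C\epsilon L^{k/2}.$$

If $q=0$, the same bound holds with $K=I$, by (1).

Let $\lambda=\|B_0\|_F/\|B_1K\|_F$ and $\tilde B=\lambda B_1K$. Since $\|B_0\|_F=\sqrt{pR}$, we have $|\lambda-1|\le C\epsilon$. Moreover,

$$\|\tilde B\|_F=\|B_0\|_F,\qquad\|\tilde B-B_0\|_F\le2\|B_1K-B_0\|_F\le C\epsilon L^{k/2}. \tag{S6}$$

*Step 2: two models.* Let $\Xi$ be a $pR\times m$ standard Gaussian matrix. Both models have a linear link $f(z)=\Gamma^\top z$ and independent $N(0,I_m)$ noise.

- Model 0 uses $\Theta_0$ and $\Gamma=\Xi/\sqrt p$.
- Model 1 uses $\Theta_1$ and $\Gamma=\lambda K\Xi/\sqrt p$.

Thus $Y=A^\top X+\varepsilon$, with $A=B_0\Xi/\sqrt p$ or $A=\tilde B\Xi/\sqrt p$. For small $c_0$ we have $\frac12I\preceq\lambda^2KK^\top\preceq2I$, so Assumption 2 holds. Also,

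$$\mathbb E[\|Y\|_2^2XX^\top\mid f]=(\|A\|_F^2+m)I+2AA^\top,\qquad\mathbb E\|A\|_F^2=mR,$$

so Assumption 1 holds.

*Step 3: the divergence.* Let $\mathrm{KL}$ be the Kullback–Leibler divergence between the two laws of the sample. Revealing $\Xi$ can only increase it, so

$$\mathrm{KL}\le\frac{mn}{2p}\|\tilde B-B_0\|_F^2\le C\epsilon^2L^k\,\frac np .$$

For a second bound, condition on the $n\times N$ design matrix $\mathbf X$. The $m$ response columns are independent centred Gaussian vectors with covariance

$$\Omega_0=I+\mathbf XB_0B_0^\top\mathbf X^\top/p\qquad\text{or}\qquad\Omega_1=I+\mathbf X\tilde B\tilde B^\top\mathbf X^\top/p.$$

The symmetrized divergence of one column is

$$\tfrac12\|\Omega_0^{-1/2}(\Omega_0-\Omega_1)\Omega_1^{-1/2}\|_F^2\le\tfrac12\|\Omega_0-\Omega_1\|_F^2 .$$

Let $\Delta=B_0B_0^\top-\tilde B\tilde B^\top$. By (1) and (S6), $\mathrm{tr}\,\Delta=0$ and $\|\Delta\|_F\le C\epsilon L^{k/2}$. For a symmetric traceless $\Delta$ we have $\mathbb E\|\mathbf X\Delta\mathbf X^\top\|_F^2=n(n+1)\|\Delta\|_F^2$. Hence $\mathrm{KL}\le C\epsilon^2L^kn^2/p^2$.

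Together, the two bounds give

$$\mathrm{KL}\le C\epsilon^2L^k\min\Big\{\frac np,\frac{n^2}{p^2}\Big\}\le\frac{C\epsilon^2}{r_{n,L}^2}\le\frac12$$

for small $c_0$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point argument shows that, in one of the two models, any estimator has error at least $\epsilon/4$ with probability at least $1/4$. ∎
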